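\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\biboptions{numbers,sort&compress}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rlo}{\mathbb{R}_{\geq 0}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{An elementary stability proof for decentralized event-triggered
estimation with input-to-state stable observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the estimation scheme of Petri, Postoyan, Astolfi, Ne\v{s}i\'c and
Heemels, in which each of $N$ sensor nodes compares its sampling error with a
threshold generated by a scalar filter. Their main result provides a Lyapunov
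function for the overall hybrid system, and uniform global practical stability
of the estimation error. It requires that the observer admits a global
input-to-state stability Lyapunov function and that the product of the two gains
of each node is less than one. We give a short, self-contained proof under the
same assumptions and for the same range of parameters. The comparison theorem and
the concatenation of $\KL$ estimates are replaced by one observation: the excess
of the Lyapunov function over a suitable level decreases at least linearly until
it vanishes. All comparison functions are explicit. Under the same assumptions,
the argument also bounds the estimation error independently of the decay
functions of the filters.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When an observer receives its measurements through a digital network, it is
desirable to send data only when they are needed. In the scheme of Petri et al.\
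\cite{petri}, a perturbed nonlinear plant is monitored by $N$ sensor nodes. Each
node transmits when its sampling error reaches a threshold, which is generated by
a local scalar filter in the spirit of \cite{girard}. The main result of
\cite{petri} is its Theorem~1, together with the estimate along solutions in its
Proposition~1.\footnote{Numbers of statements and equations of \cite{petri} refer
to the arXiv version of October 2022.} It assumes that the observer admits a
global input-to-state stability (ISS) Lyapunov function $V$ and that the two
gains of each node satisfy $\sigma_ic_i<1$. It concludes that a weighted sum $U$
of $V$ and the filter states is a Lyapunov function for the overall system, and
that the estimation error is uniformly globally practically stable.

The proofs we know of pass through a comparison theorem. In \cite{petri}, the
lower bound on $U$ and its decay rate are built with an inequality for sums of
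class-$\Kinf$ functions \cite[Lemma~4]{wang}. The flow inequality is then put in
implication form, the continuous-time ISS Lyapunov theorem \cite{isidori} is
applied on each interval between transmissions, and the resulting $\KL$ estimates
are concatenated. The ISS Lyapunov theorem is itself classically proved by
comparison with a nonlinear scalar differential equation, see
\cite{sontagwang,sontag}. General results for systems with jumps offer an
alternative, but they contain the same work: \cite[Proposition~1]{scheres} refers
to the continuous-time argument, and \cite{mancilla} reduces the problem to
scalar comparison systems. In the linear case \cite{petrilinear}, the comparison
equation is solved explicitly.

In this paper, we prove the result without any of these tools. We fix a slope
$r\geq0$ and a level above which $U$ decreases at speed at least $r$. The excess
of $U$ over this level never increases, and one integration along the whole
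solution bounds it. The choices $r=0$ and $r=U(q(0,0))/t$ then give the $\KL$
estimate in closed form. Only calculus for absolutely continuous functions is
used. We also recover the exponential estimate of \cite[Theorem~2]{petri} for
linear decay rates. Finally, under the assumptions of the main result, we obtain
a bound on the estimation error that does not depend on the decay functions of
the filters, which is not provided in \cite{petri}.

The closest work is of course \cite{petri}, from which we take the model, the
design conditions and the function $U$. Our verification of the flow inequality
rests on the same algebra, which we shorten to one line by eliminating the
sampling error first. The main simplification is in the remaining steps. Its
ingredients are classical: sublevel set invariance is used in \cite{sontagwang},
linear decrease outside a sublevel set is the usual way to bound a reaching time
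(see \cite[Section~4.8]{khalil} and \cite[proof of Theorem~3.18]{goebel}), and
truncation at a level is familiar from Stampacchia's approach to maximum
principles. Our contribution is to show that, with the slope left free, they
suffice for the full result.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:problem}
and~\ref{sec:rules} recall the setting and the triggering rules. The stability
results are stated and proved in Section~\ref{sec:stability}, the
filter-independent bound is given in Section~\ref{sec:extension}, and
Section~\ref{sec:conclusions} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $[s]_+:=\max\{s,0\}$ and
$\norm{v}_{[0,t]}:=\operatorname{ess\,sup}_{s\in[0,t]}|v(s)|$, with
$\norm{v}_{[0,0]}:=0$. The set $\mathcal{L}_{\mathcal{W}}$ consists of the
measurable, locally essentially bounded maps from $\Rlo$ to $\mathcal{W}$. The
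class $\Kinf$ consists of the increasing homeomorphisms of $\Rlo$; it is closed
under sums, compositions and inverses. A function $\beta:\Rlo^2\to\Rlo$ is of
class $\KL$ if $\beta(s,t)$ is nondecreasing in $s$, nonincreasing in $t$, and
tends to zero both as $s\to0$ and as $t\to\infty$.

We consider hybrid systems \cite{goebel,heemels} of the form
\begin{equation}\label{eq:hybrid}
\dot q=F(q,w),\quad q\in\mathcal{C},\qquad\qquad
q^+\in G(q),\quad q\in\mathcal{D}.
\end{equation}
A \emph{hybrid arc} $q$ is a function of the time $t$ and the jump counter $j$
with the following property. For each $(t,j)\in\dom q$, the points
$(s,k)\in\dom q$ with $s\leq t$ and $k\leq j$ form a set
\begin{equation}\label{eq:past}
\bigcup_{k=0}^{j}[t_k,t_{k+1}]\times\{k\},\qquad
0=t_0\leq t_1\leq\dots\leq t_{j+1}=t,
\end{equation}
and $q(\cdot,k)$ is absolutely continuous on $[t_k,t_{k+1}]$. A property holds
\emph{up to $(t,j)$} if it holds on the set \eqref{eq:past}. The arc is a
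\emph{solution} to \eqref{eq:hybrid} with input $w$ if the flow conditions hold
almost everywhere (a.e.) on each interval and the jump conditions hold at each
jump.

We use two facts from calculus. First, a locally Lipschitz function of a hybrid
arc is a hybrid arc. Second, a nonnegative scalar hybrid arc $\phi$ satisfies
\begin{equation}\label{eq:zero}
\dot\phi=0\quad\text{a.e.\ on the set where }\phi=0,
\end{equation}
because a derivative vanishes at an interior minimum.

\section{Problem statement}\label{sec:problem}

\subsection{Setting}
The plant and the observer are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=f_p(x,u,v), & y&=h(x),\\
\dot z&=f_o(z,u,\bar y,h(\hat x)),\qquad & \hat x&=\psi(z).
\end{aligned}
\end{equation}
Here $x\in\R^{n_x}$ is the plant state, $z\in\R^{n_z}$ is the observer state and
$\hat x$ is the estimate of $x$. The input $u$ and the disturbance $v$ take
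values in sets $\mathcal{U}\subseteq\R^{n_u}$ and $\mathcal{V}\subseteq\R^{n_v}$,
and we write $w:=(u,v)\in\mathcal{W}:=\mathcal{U}\times\mathcal{V}$. The maps
$f_p$ and $f_o$ are continuous, $h$ is continuously differentiable, and $\psi$
has a right inverse $\psi^{-R}$. The form of \eqref{eq:plant} reflects the next
assumption.

\begin{ass}\label{ass:input}
The current value of $u$ is always known to the observer. \hfill$\Box$
\end{ass}

The output is partitioned as $y=(y_1,\dots,y_N)\in\R^{n_y}$, and node $i$
measures $y_i$. The observer uses $\bar y=(\bar y_1,\dots,\bar y_N)$, where
$\bar y_i$ is the last value sent by node $i$. The sampling error is
$e=(e_1,\dots,e_N):=\bar y-y$. Throughout, $i$ ranges over $\{1,\dots,N\}$.

\subsection{Assumption on the observer}

\begin{ass}\label{ass:iss}
There are a continuously differentiable $V:\R^{n_x}\times\R^{n_z}\to\Rlo$ and
$\underline\alpha,\overline\alpha,\alpha,\gamma_1,\dots,\gamma_N,\theta\in\Kinf$
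such that, for all $x$, $z$, $e$ and all $(u,v)\in\mathcal{W}$,
\begin{equation}\label{eq:Vbounds}
\underline\alpha(|x-\psi(z)|)\leq V(x,z)\leq\overline\alpha(|\psi^{-R}(x)-z|),
\end{equation}
\begin{multline}\label{eq:Vflow}
\big\langle\nabla V(x,z),\big(f_p(x,u,v),f_o(z,u,h(x)+e,h(\psi(z)))\big)\big\rangle\\
\leq-\alpha(V(x,z))+\sum_i\gamma_i(|e_i|)+\theta(|v|).
\end{multline}
\hfill$\Box$
\end{ass}

This is \cite[Assumption~2]{petri}, except that \eqref{eq:Vflow} is imposed there
for every value of the last argument of $f_o$, which we do not need.

\subsection{Problem formulation}
Under Assumptions~\ref{ass:input}--\ref{ass:iss}, and for the triggering rules
recalled next, we want to bound $|x-\hat x|$ by a decaying function of the
initial condition plus a function of the disturbance and of an adjustable
accuracy $\nu>0$. As in \cite[Section~5]{petri}, the bound must hold on the whole
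domain of every solution. Completeness of solutions and inter-event times are
separate questions, treated in \cite[Section~6]{petri} under further assumptions,
and are neither used nor studied here.

\section{The triggering rules}\label{sec:rules}

Node $i$ runs a filter with state $\eta_i\geq0$, given by
\begin{equation}\label{eq:filter}
\dot\eta_i=\ell_i:=-\alpha_i(\eta_i)+c_i\gamma_i(|e_i|),
\end{equation}
and its triggering condition is
\begin{equation}\label{eq:rule}
\gamma_i(|e_i|)\geq\sigma_i\alpha_i(\eta_i)+\varepsilon_i.
\end{equation}
This defines a system \eqref{eq:hybrid} with state
$q:=(x,z,e,\eta)\in\mathcal{Q}:=\R^{n_x}\times\R^{n_z}\times\R^{n_y}\times\Rlo^N$.
The flow map $F$ is given by \eqref{eq:plant} with $\bar y=h(x)+e$, as in
\cite[(8)]{petri}, by $\dot e=-\frac{\partial h}{\partial x}(x)f_p(x,u,v)$, and
by \eqref{eq:filter}. The flow set is
\[
\mathcal{C}:=\{q\in\mathcal{Q}:\gamma_i(|e_i|)\leq
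\sigma_i\alpha_i(\eta_i)+\varepsilon_i\text{ for all }i\}.
\]
The jump set $\mathcal{D}$ consists of the points of $\mathcal{Q}$ at which
\eqref{eq:rule} holds for some $i$. The elements of $G(q)$ are obtained by
choosing such an $i$ and replacing $(e_i,\eta_i)$ by $(0,b_i\eta_i)$.

The parameters are selected in two stages. Given $\nu>0$, we first take
$\sigma_i^\star>0$, $c_i^\star\geq0$, $\varepsilon_i^\star>0$ and weights $d_i$
such that
\begin{equation}\label{eq:design}
\sigma_i^\star c_i^\star<1,\qquad
d_i>d_i^\star:=\frac{\sigma_i^\star}{1-\sigma_i^\star c_i^\star},\qquad
\sum_i(1+d_ic_i^\star)\varepsilon_i^\star\leq\nu.
\end{equation}
We then take any
\begin{equation}\label{eq:range}
\alpha_i\in\Kinf,\quad\sigma_i\in[0,\sigma_i^\star],\quad c_i\in[0,c_i^\star],
\quad\varepsilon_i\in(0,\varepsilon_i^\star],\quad b_i\in[0,1].
\end{equation}
These are exactly the conditions of \cite[Theorem~1]{petri}.

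\section{Stability guarantees}\label{sec:stability}

The three statements below carry the same numbers as their counterparts in
\cite{petri}. Their proofs are gathered in Section~\ref{sec:proofs}.

\subsection{Lyapunov properties}
Let $\delta_i:=d_i-\sigma_i^\star(1+d_ic_i^\star)
=(1-\sigma_i^\star c_i^\star)(d_i-d_i^\star)$, which is positive by
\eqref{eq:design}. We define the Lyapunov function and its dissipation as
\begin{equation}\label{eq:U}
U(q):=V(x,z)+\sum_id_i\eta_i,\qquad
\Delta(q):=\alpha(V(x,z))+\sum_i\delta_i\alpha_i(\eta_i).
\end{equation}

\begin{thm}\label{thm:lyap}
Let Assumptions~\ref{ass:input}--\ref{ass:iss} and \eqref{eq:design} hold. There
are $\underline\alpha_U,\overline\alpha_U\in\Kinf$ such that, for every choice in
\eqref{eq:range},
\begin{enumerate}[label=(\roman*)]
\item $\underline\alpha_U(|(x-\psi(z),\eta)|)\leq U(q)\leq
\overline\alpha_U(|(\psi^{-R}(x)-z,\eta)|)$ for all $q\in\mathcal{Q}$;
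\item $\langle\nabla U(q),F(q,w)\rangle\leq-\Delta(q)+\nu+\theta(|v|)$ for all
$q\in\mathcal{C}$ and $w\in\mathcal{W}$;
\item $U(g)\leq U(q)$ for all $q\in\mathcal{D}$ and $g\in G(q)$. \hfill$\Box$
\end{enumerate}
\end{thm}

\subsection{Uniform global practical stability property}
For $s\geq0$ and $t>0$, let
\begin{equation}\label{eq:chi}
\begin{gathered}
\chi(s):=\alpha^{-1}(s)+\sum_id_i\,\alpha_i^{-1}(s/\delta_i),\\
\gamma_U(s):=\chi(2s),\qquad\beta_U(s,t):=\min\{s,\gamma_U(s/t)\},
\end{gathered}
\end{equation}
and let $\beta_U(s,0):=s$. By inspection, $\chi,\gamma_U\in\Kinf$ and
$\beta_U\in\KL$. These functions involve neither $\nu$ nor the
$\varepsilon_i^\star$, so they are unchanged when the accuracy is improved by
reducing the $\varepsilon_i^\star$.

\begin{prop}\label{prop:stab}
Let Assumptions~\ref{ass:input}--\ref{ass:iss} and
\eqref{eq:design}--\eqref{eq:range} hold. For every
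$w\in\mathcal{L}_{\mathcal{W}}$, every solution $q$ with input $w$ and every
$(t,j)\in\dom q$,
\begin{equation}\label{eq:KL}
U(q(t,j))\leq\max\Big\{\beta_U\big(U(q(0,0)),t\big),\
\gamma_U\big(\nu+\theta(\norm{v}_{[0,t]})\big)\Big\}.
\end{equation}
Consequently,
\begin{multline}\label{eq:error}
|x(t,j)-\hat x(t,j)|\leq
\beta^\star\big(|(\psi^{-R}(x(0,0))-z(0,0),\eta(0,0))|,t\big)\\
+\gamma^\star\big(\nu+\norm{v}_{[0,t]}\big),
\end{multline}
where
$\beta^\star(s,t):=\underline\alpha^{-1}(\beta_U(\overline\alpha_U(s),t))$ is of
class $\KL$ and
$\gamma^\star(s):=\underline\alpha^{-1}(\gamma_U(s+\theta(s)))$ is of class
$\Kinf$. \hfill$\Box$
\end{prop}

Bounding the maximum in \eqref{eq:KL} by a sum gives
\cite[Proposition~1]{petri}, and \eqref{eq:error} is the stability property
\cite[(23)]{petri}. When $\alpha$ is linear, suitable linear filters preserve the
decay rate of the observer.

\begin{thm}\label{thm:linear}
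Let Assumptions~\ref{ass:input}--\ref{ass:iss} hold with $\alpha(s)=as$, $a>0$,
and let $a_U\in(0,a]$ and $\mu>0$. Take $\sigma_i^\star>0$ and $c_i^\star\geq0$
with $\sigma_i^\star c_i^\star<1$, and take $a_i^\star$, $d_i$ and
$\varepsilon_i^\star>0$ such that
\[
a_i^\star>\frac{a_U}{1-\sigma_i^\star c_i^\star},\quad
d_i=\frac{\sigma_i^\star}{1-\sigma_i^\star c_i^\star-a_U/a_i^\star},\quad
\sum_i\varepsilon_i^\star\leq\frac{a_U\mu}{1+\max_id_ic_i^\star}.
\]
Let \eqref{eq:range} hold with $\alpha_i(s)=a_is$ and $a_i\geq a_i^\star$. Then,
for every $w\in\mathcal{L}_{\mathcal{W}}$, every solution $q$ with input $w$ and
every $(t,j)\in\dom q$,
\[
U(q(t,j))\leq e^{-a_Ut}U(q(0,0))+\mu+\frac{1}{a_U}\theta(\norm{v}_{[0,t]}).
\]
\hfill$\Box$
\end{thm}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:lyap}}
Each term of $U$ is at most $U$. By \eqref{eq:Vbounds}, we thus have
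$|(x-\psi(z),\eta)|\leq\underline\alpha^{-1}(U)+\sum_iU/d_i$. The right-hand side
is a class-$\Kinf$ function of $U$, and we let $\underline\alpha_U$ be its
inverse. With $\overline\alpha_U(s):=\overline\alpha(s)+\sum_id_is$, item (i)
follows.

Let $\tau_i:=\sigma_i^\star\alpha_i(\eta_i)+\varepsilon_i^\star$ be the largest
admissible threshold. On $\mathcal{C}$ we have $\gamma_i(|e_i|)\leq\tau_i$, so
\eqref{eq:filter} gives
\begin{equation}\label{eq:node}
\tau_i+d_i\ell_i\leq(1+d_ic_i^\star)\tau_i-d_i\alpha_i(\eta_i)
=(1+d_ic_i^\star)\varepsilon_i^\star-\delta_i\alpha_i(\eta_i).
\end{equation}
Bound $\gamma_i(|e_i|)$ by $\tau_i$ in \eqref{eq:Vflow} as well, and add
\eqref{eq:node} for all $i$. The $\tau_i$ cancel and the constants sum to at most
$\nu$, which is item (ii).

A jump leaves $(x,z)$ unchanged and increases no $\eta_i$, which gives item
(iii). \hfill$\blacksquare$

\subsubsection{Proof of Proposition~\ref{prop:stab}}
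We isolate the integration step, as it is used again in
Section~\ref{sec:extension}.

\begin{lem}\label{lem:line}
Let $\phi$ be a nonnegative scalar hybrid arc that does not increase at jumps,
let $(t,j)\in\dom\phi$ and let $r\geq0$. If, up to $(t,j)$, we have
$\dot\phi\leq-r$ a.e.\ on the set where $\phi>0$, then
$\phi(t,j)\leq[\phi(0,0)-rt]_+$. \hfill$\Box$
\end{lem}

\noindent\textbf{Proof:}
By the hypothesis and \eqref{eq:zero}, $\phi$ is nonincreasing up to $(t,j)$. If
$\phi(t,j)=0$, there is nothing to prove. Otherwise $\phi>0$, and hence
$\dot\phi\leq-r$ a.e., on all of \eqref{eq:past}. These intervals have total
length $t$, so integration gives $\phi(t,j)\leq\phi(0,0)-rt$.
\hfill$\blacksquare$

\medskip
Fix $w$, $q$ and $(t,j)$, and set $m:=\nu+\theta(\norm{v}_{[0,t]})$ and
$U_0:=U(q(0,0))$. Each term of $\Delta$ is at most $\Delta$, that is,
$V\leq\alpha^{-1}(\Delta)$ and $\eta_i\leq\alpha_i^{-1}(\Delta/\delta_i)$. Hence
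$U\leq\chi(\Delta)$.

Given $r\geq0$, let $\phi:=[U(q)-\chi(m+r)]_+$. By item (iii), $\phi$ does not
increase at jumps. Where $\phi>0$, we have $\chi(\Delta)\geq U>\chi(m+r)$, so
$\Delta>m+r$, and item (ii) gives $\dot\phi\leq-r$ a.e.\ there, up to $(t,j)$.
Lemma~\ref{lem:line} yields
\begin{equation}\label{eq:lines}
U(q(t,j))\leq\max\{\chi(m+r),\,U_0-rt\}\qquad\text{for every }r\geq0.
\end{equation}
The choice $r=0$ and, when $t>0$, the choice $r=U_0/t$ give respectively
\begin{align*}
U(q(t,j))&\leq\max\{\gamma_U(m),U_0\},\\
U(q(t,j))&\leq\chi(m+U_0/t)\leq\max\{\gamma_U(m),\gamma_U(U_0/t)\}.
\end{align*}
Together these are \eqref{eq:KL}. Finally, \eqref{eq:error} follows from
$|x-\hat x|\leq\underline\alpha^{-1}(U)$, the upper bound in item (i), and
$m\leq s+\theta(s)$ for $s=\nu+\norm{v}_{[0,t]}$. \hfill$\blacksquare$

\begin{rem}
In \cite[Section~5.3.2]{petri}, an estimate of the form $\beta_U+\gamma_U$ is
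derived on each flow interval and then extended to the whole solution. This
extension needs an additional argument, because offsets can accumulate. For
instance, the recursion $U_{k+1}=e^{-T}U_k+1$ converges to $(1-e^{-T})^{-1}$,
which is arbitrarily large when the interval length $T$ is small. The issue does
not arise in Lemma~\ref{lem:line}, where the decrements $r(t_{k+1}-t_k)$ sum to
$rt$ whatever the transmission times. \hfill$\Box$
\end{rem}

\subsubsection{Proof of Theorem~\ref{thm:linear}}
Conditions \eqref{eq:design} hold with $\nu=a_U\mu$. Moreover,
$\delta_i/d_i=1-\sigma_i^\star c_i^\star-\sigma_i^\star/d_i=a_U/a_i^\star$, so
$\delta_ia_i\geq a_Ud_i$ and $\Delta\geq a_UU$. Fix $(t,j)\in\dom q$ and let
$m:=a_U\mu+\theta(\norm{v}_{[0,t]})$. By items (ii) and (iii) of
Theorem~\ref{thm:lyap}, the arc $e^{a_Us}\big(U(q(s,k))-m/a_U\big)$ is
nonincreasing up to $(t,j)$. Hence $U(q(t,j))\leq e^{-a_Ut}U(q(0,0))+m/a_U$.
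\hfill$\blacksquare$

\section{Extension}\label{sec:extension}

The functions in \eqref{eq:chi} depend on the $\alpha_i$, since $U$ contains the
filter states. If only the estimation error is of interest, this dependence can
be removed by truncating $V$ and the $\eta_i$ separately. This section is not
needed for the preceding results. Define
\[
\bar\varepsilon_i:=\frac{\varepsilon_i^\star}{1-\sigma_i^\star c_i^\star}
=(1+d_i^\star c_i^\star)\varepsilon_i^\star,\qquad
\bar\nu:=\sum_i\bar\varepsilon_i\leq\nu,
\]
and $U^\star(q):=V(x,z)+\sum_id_i^\star\eta_i$.

\begin{prop}\label{prop:free}
Let Assumptions~\ref{ass:input}--\ref{ass:iss} and
\eqref{eq:design}--\eqref{eq:range} hold. For every
$w\in\mathcal{L}_{\mathcal{W}}$, every solution $q$ with input $w$, every
$(t,j)\in\dom q$ and every $r\geq0$,
\begin{multline}\label{eq:free}
V(x(t,j),z(t,j))\leq
\alpha^{-1}\big(\bar\nu+\theta(\norm{v}_{[0,t]})+(N+1)r\big)\\
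+[U^\star(q(0,0))-rt]_+.
\end{multline}
In particular, when $t>0$,
\begin{equation}\label{eq:rate}
\alpha\big(V(x(t,j),z(t,j))\big)\leq
\bar\nu+\theta(\norm{v}_{[0,t]})+\frac{N+1}{t}\,U^\star(q(0,0)).
\end{equation}
\hfill$\Box$
\end{prop}

\noindent\textbf{Proof:}
The computation in \eqref{eq:node} is also valid with $d_i^\star$ in place of
$d_i$. The coefficient of $\alpha_i(\eta_i)$ then vanishes, so that
$\tau_i+d_i^\star\ell_i\leq\bar\varepsilon_i$ on $\mathcal{C}$. Let $L_0$ be the
first term on the right of \eqref{eq:free}, and let $L_i\geq0$ solve
$\sigma_i^\star\alpha_i(L_i)+\varepsilon_i^\star=\bar\varepsilon_i+r$. Along $q$,
set
\[
\phi_0:=[V-L_0]_+,\qquad\phi_i:=d_i^\star[\eta_i-L_i]_+,\qquad
\phi:=\phi_0+\sum_i\phi_i.
\]
The arc $\phi$ does not increase at jumps. The following statements hold a.e.\ up
to $(t,j)$.

If $\phi_i>0$, then $\dot\phi_i\leq\bar\varepsilon_i-\tau_i\leq-r$. If
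$\phi_i=0$, then $\tau_i\leq\bar\varepsilon_i+r$, and $\dot\phi_i=0$ by
\eqref{eq:zero}. In both cases $\tau_i+\dot\phi_i\leq\bar\varepsilon_i+r$. Where
$\phi_0>0$, inequality \eqref{eq:Vflow} therefore gives
\[
\dot\phi\leq-\alpha(L_0)+\theta(\norm{v}_{[0,t]})+\sum_i(\tau_i+\dot\phi_i)
\leq-r.
\]
Where $\phi_0=0$ and $\phi>0$, we have $\dot\phi_0=0$, all $\dot\phi_i\leq0$ and
some $\dot\phi_i\leq-r$, so again $\dot\phi\leq-r$.

Lemma~\ref{lem:line} now gives \eqref{eq:free}, because $V\leq L_0+\phi$ and
$\phi(0,0)\leq U^\star(q(0,0))$. The choice $r=U^\star(q(0,0))/t$ gives
\eqref{eq:rate}. \hfill$\blacksquare$

\medskip
In view of \eqref{eq:Vbounds}, Proposition~\ref{prop:free} bounds $|x-\hat x|$
uniformly over all $\alpha_i\in\Kinf$ and $b_i\in[0,1]$.

\begin{rem}
The constant $\bar\nu$ in \eqref{eq:rate} cannot be reduced in general. Take
$N=1$, no disturbance, and the scalar system $\dot x=0$, $y=x$,
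$\dot z=\bar y-z$, $\hat x=z$. Assumption~\ref{ass:iss} holds with $V=(x-z)^2$,
$\alpha(s)=s$ and $\gamma_1(s)=s^2$. Let $\sigma_1$, $c_1$ and $\varepsilon_1$
equal their starred values. The point $x=0$, $z=e=\sqrt{\bar\nu}$,
$\eta_1=\alpha_1^{-1}(c_1\bar\nu)$ lies in $\mathcal{C}$ and is a zero of $F$. It
defines a constant solution that flows for all $t\geq0$, along which
$\alpha(V)=\bar\nu$. \hfill$\Box$
\end{rem}

\section{Conclusions}\label{sec:conclusions}

We have proved Theorem~1, Proposition~1 and Theorem~2 of \cite{petri} under their
original assumptions. The practical stability property follows from one
inequality per node and one integration along the solution, with explicit
comparison functions and no appeal to an ISS Lyapunov theorem. The same
integration shows that the estimation error admits a bound that is independent of
the decay functions of the filters. Since Lemma~\ref{lem:line} places no
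condition on the jump times, it may also be useful for other event-triggered
schemes whose Lyapunov function does not increase at transmissions.

\end{document}
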